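\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal{C}}
\newcommand{\Ln}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}

\title{Elongation of Curvature-Bounded Paths in a Steady Uniform Wind:\\ A Sharp Bound of Four Arrival Windows above the Airspeed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In still air, the times at which a planar Dubins vehicle can reach a prescribed position and heading form at most two intervals, or windows, as shown by Chen, Wang, and Lu. This paper determines how far that result extends to a steady uniform wind. For every wind speed above the airspeed, endpoints with four arrival windows are constructed, and it is proven that five never occur. Up to the airspeed the maximum is still two, so no wind speed has maximum three. The gaps between windows are bounded as well. With unit airspeed, unit turn radius, and wind speed $w>1$, every gap lasts at most $8/\sqrt{w^2-1}$, and the constant $8$ is optimal as $w\to\infty$. At most two gaps open after time $4\pi$, and each of them lasts at most $4/\sqrt{w^2-1}$. These last two bounds are attained for every $w>1$ by endpoints arbitrarily far apart.
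\end{abstract}

\noindent\textbf{Keywords:} Dubins vehicle; Path elongation; Steady wind; Reachability set; Arrival window

\section{Introduction}

A vehicle that moves forward at constant speed with a bounded turn rate is called a Dubins vehicle, after the work \cite{Dubins} on its shortest paths. Such a vehicle cannot wait. To meet a schedule, or to arrive together with other vehicles, it has to elongate its path, and some lengths may be unattainable.

The attainable lengths in still air are well understood. Ding, Xin, and Chen \cite{Ding} found them when the final heading is free. When both headings are prescribed, Chen, Wang, and Lu \cite{CWL} showed that they form either a ray $[\ell_m,+\infty)$ or a set $[\ell_m,\ell_1]\cup[\ell_2,+\infty)$. They then obtained the earliest formation time of a fleet by intersecting these sets. Later work \cite{Rao1,Rao2} realizes prescribed lengths by paths with few curvature discontinuities.

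In a steady uniform wind or current, the destination moves along a straight line relative to the medium. This observation underlies the minimum-time results in \cite{McGee,Techy,Bakolas}, and minimum-time interception of a moving target with a prescribed heading is treated in \cite{Buzikov,Zheng}. These papers are concerned with the first feasible time, whereas coordination needs all of them. For example, the recent wind-aware fleet planner in \cite{Feurgard} looks for a common arrival time by sampling. We are not aware of a published determination of the number of arrival windows in wind. The question matters most when the drift is faster than the vehicle, as for a slow underwater vehicle in a strong current. The feasible times are then bounded, so one cannot avoid the gaps by arriving late enough.

In this paper the question is answered for every wind speed. Let $w$ be the ratio of wind speed to airspeed. The two-window property of \cite{CWL} persists for $w\le1$ (cf.\ Proposition \ref{P:weak}). The main result is that for every $w>1$ the largest number of windows is exactly four (cf.\ Propositions \ref{P:upper} and \ref{P:lower}). The duration of the gaps is also bounded, with optimal constants (cf.\ Proposition \ref{P:gaps}). In particular, for $w>1$ gaps occur however far apart the endpoints are, and the longest possible gap tends to infinity as $w\downarrow1$. In still air no gap exceeds $2\pi$.

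As in \cite{CWL}, the analysis rests on the reachability set. Its boundary was found by Patsko, Pyatko, and Fedotov \cite{PPF}, and its sections at a fixed time and heading were described analytically by Patsko and Fedotov \cite{PF}. The symmetric coordinates, the excluded disc, and the boundary curves used below go back to those papers. Since a drifting destination crosses all the sections, we need to know how they fit together in space and time, and we derive this directly. The derivation uses the familiar device of inserting straight segments into a path (see, e.g., \cite{Ayala,SZ}).

Section \ref{S:def} fixes the notation, and Section \ref{S:main} contains the results and their proofs. Two instances are worked out in Section \ref{S:num}, and Section \ref{S:con} concludes.

\section{Definitions and Notations}\label{S:def}

We identify $\mathbb{R}^2$ with $\mathbb{C}$ and choose units so that the airspeed and the minimum turn radius equal $1$. In a constant wind $W\in\mathbb{C}$ of speed $w=|W|$, the position $q$ obeys
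\[
\dot q(t)=e^{i\psi(t)}+W,
\]
where the heading $\psi$, measured relative to the air, is any real $1$-Lipschitz function. By Lemma \ref{L:rep} below, nothing changes if the path relative to the air is required to be piecewise $C^2$.

\begin{definition}
Given oriented points $X=(q_X,\theta_X)\ne Y=(q_Y,\theta_Y)$, with headings taken modulo $2\pi$, we denote by $\T$ the set of times at which a vehicle leaving $X$ at time $0$ can be at $Y$. A \emph{window} is a connected component of $\T$, possibly a single instant. A \emph{gap} is a bounded component $(t,t')$ of $\mathbb{R}\setminus\T$. It \emph{opens} at $t$ and \emph{lasts} $t'-t$. We denote by $N(w)$ the largest number of windows over all $X$ and $Y$.
\end{definition}

After a rotation and possibly a reflection, $\theta_X=-\alpha$ and $\theta_Y=\alpha$ with $\alpha\in[0,\pi/2]$. Points of $\mathbb{C}\times\mathbb{R}$ are written $z=(p,t)=(x,y;t)$. Set
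\[
n(\phi)=(e^{i\phi},1),\qquad \nu_\phi(p,t)=\langle p,e^{i\phi}\rangle-t,\qquad \K=\{(p,t):|p|\le t\}.
\]
Then $\nu_\phi\le0$ on $\K$ and $\nu_\phi(n(\phi))=0$. A vector is \emph{timelike} if it is interior to $\K$. A \emph{causal curve} is the graph of a $1$-Lipschitz function $t\mapsto p(t)$.

\begin{definition}
The \emph{reachability set} $E$ consists of all points $\int_0^t n(\psi(s))\,ds$ with $t\ge0$, $\psi(0)=-\alpha$, and $\psi(t)\equiv\alpha \pmod{2\pi}$. For $\beta\in[0,\pi]$, the set $R_\beta$ is defined in the same way with $\psi(0)=-\beta$ and $\psi(t)=\beta$ exactly.
\end{definition}

These sets are closed, by the Arzel\`a--Ascoli theorem. They are symmetric under $y\mapsto-y$, as one sees by replacing $\psi(s)$ with $-\psi(t-s)$. The set $\T$ consists of the times at which the line
\[
\Ln=\{(q_Y-q_X+tu,\ t):t\in\mathbb{R}\},\qquad u=(u_x,u_y)=-W,
\]
is in $E$. Points of $\Ln$ are ordered by time, and we speak of the windows and gaps of any closed set along $\Ln$.

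For an interval $[m,M]$ with length $\zeta\le2\pi$ and midpoint $\chi$, let $C(m,M)$ be the convex cone generated by $n([m,M])$. The convex hull of a circular arc is a circular segment, so
\begin{equation}\label{E:cone}
C(m,M)=\{D\in\K: L_{m,M}(D)\ge0\},\qquad L_{m,M}(p,t)=\langle p,e^{i\chi}\rangle-t\cos\tfrac\zeta2 .
\end{equation}
Fix $\beta$ and put $a=2\sin\beta$. We call such an interval \emph{admissible} if it contains $[-\beta,\beta]$, and we then set
\begin{equation}\label{E:base}
b(m,M)=2\int_m^M n-\int_{-\beta}^{\beta}n=\bigl(-a+4\sin\tfrac\zeta2\,e^{i\chi},\ 2\zeta-2\beta\bigr).
\end{equation}
This is the endpoint of the right-left-right path whose heading runs $-\beta\to m\to M\to\beta$. The points \eqref{E:base} form the \emph{patch} $I$. It lies on the boundary of the \emph{spindle}
\[
B=\{(p,t): -2\beta<t<4\pi-2\beta,\ |p+a|<r(t)\},\qquad r(t)=4\sin\tfrac{t+2\beta}{4},
\]
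which is open and convex. Admissibility means $|\chi|\le(t-2\beta)/4$, so
\begin{equation}\label{E:patch}
I=\partial B\cap\{t\ge2\beta,\ x\ge2\sin(t/2)\}.
\end{equation}
Since $r$ is strictly concave and $r'=\cos(\zeta/2)$ at $b(m,M)$, we have
\begin{equation}\label{E:support}
L_{m,M}\bigl(z-b(m,M)\bigr)<0\qquad\text{for all } z\in\overline B\setminus\{b(m,M)\}.
\end{equation}
The surface $\partial B$ is smooth at $b(m,M)$ if $0<\zeta<2\pi$. All admissible intervals with $\zeta=2\pi$ give the same point, the \emph{top} of $B$.

Finally, for $|\phi|\le2\pi-\beta$ let $\gamma(\phi)=b(\min\{\phi,-\beta\},\max\{\phi,\beta\})$. Thus $\gamma(\phi)$ equals $o=(a,0;2\beta)$ for $|\phi|\le\beta$, and
\begin{equation}\label{E:gamma}
\gamma(\pm\phi)=\bigl(2\sin\phi,\ \pm(2\cos\beta-2\cos\phi);\ 2\phi\bigr)\qquad\text{for }\phi\ge\beta .
\end{equation}
The \emph{ray} $\phi$ is $\{\gamma(\phi)+d\,n(\phi):d\ge0\}$. It is \emph{curled} if $|\phi|>\pi$.

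\section{Elongation in a Steady Wind}\label{S:main}

\subsection{The Reachability Set in Space and Time}

In this subsection we write $R=R_\beta$.

\begin{lemma}\label{L:rep}
The set $R$ is the union of the cones $b(m,M)+C(m,M)$ over all admissible intervals. In particular,
\[
R\cap\overline B=I,\qquad R+C(-\beta,\beta)\subset R,\qquad R\subset o+\K .
\]
Moreover, $E=E_1\cup E_2$, where $E_1=R_\alpha$ and $E_2=\{(-p,t):(p,t)\in R_{\pi-\alpha}\}$.
\end{lemma}

\begin{proof}
Let $\psi$ run from $-\beta$ to $\beta$ with range $[m,M]$, and let $\mu(A)$ be the time that it spends in a set $A$. The endpoint is $\int n\,d\mu$. Each level in $(-\beta,\beta)$ is crossed at least once, and each level in $(m,-\beta)\cup(\beta,M)$ at least twice. As $|\dot\psi|\le1$, the measure $\mu$ dominates the density $2\cdot\mathbf 1_{[m,M]}-\mathbf 1_{[-\beta,\beta]}$. If $M-m\le2\pi$, the endpoint is therefore in $b(m,M)+C(m,M)$. Otherwise we pass to an admissible subinterval of length $2\pi$, whose cone is all of $\K$.

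Conversely, straight segments with any headings in $[m,M]$ can be inserted into the path that defines $b(m,M)$. This proves the first statement. The displayed relations follow from it and from \eqref{E:support}.

Now let $\psi$ run from $-\alpha$ to $\alpha+2k\pi$. The case $k=0$ gives $E_1$. The case $k=-1$ gives $E_2$, after adding $\pi$ to $\psi$ and reversing time. If $k\ge1$, the endpoint is in $\int_{-\alpha}^{2\pi+\alpha}n+\K$. The apex of this cone is the top of the spindle of $E_2$, so the cone lies in $E_2$. If $k\le-2$, the endpoint is in $\int_{\alpha-4\pi}^{-\alpha}n+\K$, which lies in $E_1$ for the same reason.
\end{proof}

\begin{lemma}\label{L:prop}
A causal curve that starts in $R$ at a positive time and avoids $B$ stays in $R$.
\end{lemma}

\begin{proof}
Suppose first that the starting point is in $b(m,M)+C(m,M)$ with $m<M$. By prefixing a segment we may assume that the curve starts at $b(m,M)$. Let $z$ be any point of the curve. Among the causal curves from $b(m,M)$ to $z$ that avoid $B$, choose one minimizing $\int|\dot p|^2$. It exists by compactness and lower semicontinuity.

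Off $\overline B$ the minimizer is locally straight, because replacing a short piece by its chord is allowed. As $\overline B$ is convex, the minimizer cannot leave $\overline B$ and return. Hence it runs on $\partial B$ up to some point $z'$, and then along a segment from $z'$ to $z$. Either part may be trivial.

On $\partial B$, write $p=-a+r(t)e^{i\chi(t)}$. From $r'^2+r^2\dot\chi^2\le1=r'^2+r^2/16$ we get $|\dot\chi|\le1/4$. The inequality $|\chi|\le(t-2\beta)/4$ is thus preserved, and $z'=b(m',M')$ for an admissible interval. The final segment does not enter $B$, so $L_{m',M'}(z-z')\ge0$; at the top this inequality holds on all of $\K$. Hence $z\in R$ by \eqref{E:cone} and Lemma \ref{L:rep}.

The remaining starting points are $t\,n(0)$ with $\beta=0$ and $t>0$. Such a point lies off $\overline B$ and is the limit of the points $b(-\varepsilon,\varepsilon)+t\,n(0)$. Applying the first case to translates of a short initial piece of the curve shows that this piece is in $R$. So from every starting point the curve stays in $R$ for a while, and the lemma follows because $R$ is closed.
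\end{proof}

\begin{lemma}\label{L:bd}
The following statements hold.
\begin{enumerate}
\item[(1)] Near a point of $I$ that is not of the form $\gamma(\phi)$, the set $R$ coincides with the complement of $B$.
\item[(2)] Every $z\in\partial R\setminus I$ has the form $\gamma(\phi)+d\,n(\phi)$ with $d>0$, $\phi\, y\ge0$, and $|\phi|<2\pi-\beta$ (or $|\phi|\le\pi$ if $\beta=\pi$).
\item[(3)] For such a point, $\nu_\phi(D)<0$ implies $z+\varepsilon D\in R$ for all small $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The point is $b(m,M)$ with $m<-\beta$, $M>\beta$, and $\zeta<2\pi$. Fix $D$ interior to $C(m,M)$. The map $(m',M',\lambda)\mapsto b(m',M')+\lambda D$ is a diffeomorphism near $(m,M,0)$. It sends $\lambda<0$ into $B$ and $\lambda\ge0$ into $R$.

(2) By Lemma \ref{L:prop}, the end of a timelike segment that starts in $R$ and misses $\overline B$ is interior to $R$. Write $z=b(m,M)+D$ as in Lemma \ref{L:rep}. The segment from $z-D/2$ to $z$ shows that $D$ is not timelike, in any such representation. Hence $D=d\,n(\phi)$ with $d>0$ and $\phi\in[m,M]$.

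Suppose that $m<\min\{\phi,-\beta\}$, and let $\varepsilon>0$ be small. There are three cases.
\begin{itemize}
\item If $\phi<M$, then $z-b(m+\varepsilon,M)=d\,n(\phi)+2\int_m^{m+\varepsilon}n$ is timelike. The functional $L_{m+\varepsilon,M}$ is positive on it, because $L_{m,M}(n(\phi))>0$.
\item If $\phi=M$ and $\zeta<2\pi$, put
\[
D'=z-b(m+\varepsilon,M+\varepsilon)=d\,n(M)+2\int_m^{m+\varepsilon}n-2\int_M^{M+\varepsilon}n .
\]
Then $\nu_M(D')=-2\varepsilon(1-\cos\zeta)+O(\varepsilon^2)$, so $D'$ is timelike. Also $L_{m+\varepsilon,M+\varepsilon}(D')=d\varepsilon\sin(\zeta/2)+O(\varepsilon^2)>0$.
\item If $\phi=M$ and $\zeta=2\pi$, then shifting the interval by $\varepsilon$ does not change $b(m,M)$ and leads to the first case.
\end{itemize}
Each case gives a representation with a timelike vector, a contradiction. The same argument applies to $M$, so $b(m,M)=\gamma(\phi)$. If $|\phi|=2\pi-\beta>\pi$, then $z=b(-\pi,\pi)+d\,n(\pm\beta)$, which we have just excluded.

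For the sign of $y$, assume $\phi\ge0$. If $\phi\le\pi$, then $y\ge0$ on the whole ray. If $\phi>\pi$ and $y<0$, the ray $\phi$ crosses the ray $-\phi$ in the plane $y=0$, before $z$ and off $\overline B$. A point just before the crossing on the ray $-\phi$ is joined by a timelike segment to a point $z^+$ just after it on the ray $\phi$. So $z^+$ is interior to $R$. Applying Lemma \ref{L:prop} to translates of the segment from $z^+$ to $z$ shows that $z$ is interior too, a contradiction.

(3) The segment from $z-\frac d2n(\phi)$ to $z+\varepsilon D$ is timelike and misses $\overline B$.
\end{proof}

\begin{lemma}\label{L:ineq}
If $|\phi|\le\pi$ and $z\in R$ is not earlier than $\gamma(\phi)$, then $\nu_\phi(z)\le\nu_\phi(\gamma(\phi))$. In particular,
\begin{equation}\label{E:back}
x\ge2\pi-t\qquad\text{on } R\cap\{t\ge2\pi\}.
\end{equation}
A point with $t\ge2\pi$ and $x=2\pi-t$ is in $R$ if and only if $y=\pm(2+2\cos\beta)$.
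\end{lemma}

\begin{proof}
For $|\phi|\le\beta$, use $R\subset o+\K$; this also settles the last statement when $\beta=\pi$. By symmetry, let $\beta<\phi\le\pi$. Put $f(\psi)=1-\cos(\psi-\phi)$. Then $f$ is strictly decreasing on $[0,\phi]$, and $f(\psi)\ge f(|\psi|)$ for $|\psi|\le\pi$.

Represent $z$ as in Lemma \ref{L:rep} and let $A=\max\{-m,M\}$. Then $z=o+\int n\,d\mu$ for a measure $\mu$ on $[-A,A]$ of mass $t-2\beta$, which has density at least $2$ on $[\beta,A]$ or on $[-A,-\beta]$. We must show that $\int f\,d\mu\ge2\int_\beta^\phi f$. This is immediate if $A\ge\phi$. If $A<\phi$, then $t\ge2\phi$ gives
\[
\int f\,d\mu\ge2\int_\beta^Af+(t-2A)f(A)>2\int_\beta^\phi f .
\]
For $\phi=\pi$, equality thus requires $A\ge\pi$. Then $z-\gamma(\pi)$ or $z-\gamma(-\pi)$ lies in $\K\cap\ker\nu_\pi$, so $z$ is on one of the rays $\pm\pi$. Both rays lie in $R$.
\end{proof}

\begin{lemma}\label{L:axis}
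Every point $z=(x,0;t)\in(o+\K)\setminus B$ with $x\ge-a$ is in $R$.
\end{lemma}

\begin{proof}
As $M$ goes from $\beta$ to $\pi$, the point $b(-M,M)$ moves in the plane $y=0$ from $o$ to the top, and its value of $x-t$ decreases. The value of $x-t$ at $z$ is at most that at $o$. If it is at most that at the top, then $z\in b(-\pi,\pi)+\K\subset R$. Otherwise $z=b(-M,M)+d\,n(0)$ for some $M$ and some real $d$. Since $r'<1$, the points of this form with $d<0$ and $x\ge-a$ lie in $B$. Hence $d\ge0$ and $z\in R$.
\end{proof}

From now on, $B_j$ and $I_j$ denote the spindle and the patch of $E_j$. All objects attached to $E_2$ are obtained from those of $R_{\pi-\alpha}$ by $p\mapsto-p$. The number $a=2\sin\alpha$ is the same for both sets. The spindle $B_1$ has axis $p=-a$ and radius $r_1(t)=4\sin\frac{t+2\alpha}4$. The spindle $B_2$ has axis $p=a$ and radius $r_2(t)=4\cos\frac{t-2\alpha}4$. If $\alpha=0$, then $E_2$ is the convex cone $(0,0;2\pi)+\K$. We abbreviate $\tau=t-2\pi$.

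\subsection{Wind Not Faster than the Vehicle}

\begin{proposition}\label{P:weak}
If $w\le1$, then $N(w)=2$, and no gap opens at or after time $4\pi$.
\end{proposition}

\begin{proof}
The line $\Ln$ is causal, with direction $D=(u,1)$. A gap opens at a point $z$ of some $E_j$, at a positive time because $X\ne Y$. By Lemma \ref{L:prop}, $z$ is the unique point where $\Ln$ enters the convex set $B_j$. In particular, it is earlier than $4\pi$.

Use the coordinates in which $E_j=R_\beta$. Then $z=b(m,M)$ and $L_{m,M}(D)<0$ by \eqref{E:support}. Since $L_{M,m+2\pi}=-L_{m,M}$, it follows that
\[
D\in C(M,m+2\pi)\subset C(\beta,2\pi-\beta).
\]
By Lemma \ref{L:rep}, the other set $E_{3-j}$ is invariant under adding this cone, so no gap opens at one of its points. Hence there is at most one gap.

For an example with a gap, take $\alpha=0$ and the line $(3,w\tau;2\pi+\tau)$. At $\tau=0$ it is in $B_1\setminus E_2$, and both ends of its chord in $B_1$ are in $I_1$ by \eqref{E:patch}.
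\end{proof}

\subsection{Wind Faster than the Vehicle: Upper Bound}

We call $\Ln$ \emph{generic} if $u_y\ne0$ and the following hold for both $E_1$ and $E_2$:
\begin{itemize}
\item $\Ln$ contains no point $\gamma(\phi)+d\,n(\phi)$ of a ray with $d=0$ or $y=0$;
\item $\Ln$ lies in none of the planes $\nu_\phi=\nu_\phi(\gamma(\phi))$.
\end{itemize}
The excluded lines meet one of finitely many curves or lie in a one-parameter family of planes. They form a null set in the four-dimensional space of lines.

\begin{lemma}\label{L:gen}
Let $w>1$, let $F\subset\T$ be finite, and let $G\subset\mathbb{R}\setminus\T$ be compact. For every $\lambda>1$ close enough to $1$, there are generic lines, with velocity arbitrarily close to $u$, that are interior to $E$ at the times $\lambda F$ and outside $E$ at the times $\lambda G$.
\end{lemma}

\begin{proof}
The line $\lambda\Ln$ has velocity $u$, and it is outside $E$ at the times $\lambda G$ because $E$ is closed. Suppose that $z\in E$ is reached with a nonconstant heading. Then $\lambda z$ is reached with a nonconstant heading $\psi$ of Lipschitz constant at most $1/\lambda<1$. Small smooth compactly supported variations $h$ of $\psi$ are allowed, and the differential $h\mapsto\int ie^{i\psi}h$ is onto $\mathbb{C}$. Small rescalings of the duration are allowed too. Thus $\lambda z$ is interior to $E$.

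A constant heading occurs only for $\alpha=0$ and $z=t\,n(0)$. As $w>1$, the line $\lambda\Ln$ has at most one such point. That point is a limit of interior points of the cones $b(-\varepsilon,\varepsilon)+C(-\varepsilon,\varepsilon)$, so a small translation of the line makes it interior to $E$. The required properties are now open conditions, and generic lines are dense.
\end{proof}

\begin{lemma}\label{L:gap}
Let $z$ and $z'$ be the first and last ends of a gap of $R=R_\beta$ along a generic line.
\begin{enumerate}
\item[(1)] The point $z$ is in $I$, or it is on a curled ray $\phi$ with $\phi\,y>0$.
\item[(2)] If the gap misses $B$, then $z$ and $z'$ lie on rays $\phi$ and $\phi'$ as in Lemma \ref{L:bd}(2), with
\[
\phi\phi'<0,\qquad|\phi|>\pi,\qquad|\phi'|>\beta,\qquad\nu_\phi(z'-z)>0>\nu_{\phi'}(z'-z).
\]
In this case the gap contains the point $z_0=(x_0,0;t_0)$ where the line crosses $y=0$, and $x_0<-a$.
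\end{enumerate}
\end{lemma}

\begin{proof}
If $z\notin I$, Lemma \ref{L:bd} puts $z$ on a ray $\phi$ with $\phi\,y\ge0$ and $\nu_\phi(z'-z)\ge0$. By genericity, $y\neq0$ and $\nu_\phi(z'-z)>0$. Lemma \ref{L:ineq}, applied to $z'$, then forces $|\phi|>\pi$. This proves (1).

If the gap misses $B$, neither end is in $I$, by Lemma \ref{L:bd}(1). So $z'$ is on a ray $\phi'$ with $\nu_{\phi'}(z-z')>0$. By symmetry assume $\phi>\pi$. If $\phi'\ge\phi$, then $z'\in\gamma(\phi)+\K$, which gives $\nu_\phi(z'-z)\le0$. If $-\beta\le\phi'\le\phi$, then $z\in\gamma(\phi')+\K$, which gives $\nu_{\phi'}(z-z')\le0$. Both are impossible, so $\phi'<-\beta$ and $y$ changes sign in the gap. By convexity $z_0\in o+\K$, and Lemma \ref{L:axis} yields $x_0<-a$.
\end{proof}

We call a gap of $E_j$ a \emph{hole} if it meets $B_j$, and a \emph{notch} otherwise. Each $E_j$ has at most one hole, because $\Ln\cap B_j$ is an interval disjoint from $E_j$. A notch of $E_1$ contains $z_0$ and requires $x_0<-a$, whereas a notch of $E_2$ contains $z_0$ and requires $x_0>a$. Therefore
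\begin{equation}\label{E:onenotch}
\text{along a generic line, $E_1$ and $E_2$ have at most one notch between them.}
\end{equation}
This already gives $N(w)\le5$. To exclude five windows we use the way in which the two sets overlap.

By \eqref{E:gamma}, the rays of $E_2$ with $\pi-\alpha<|\phi|<\pi+\alpha$ are
\begin{equation}\label{E:ray2}
(2\sin\delta,\ 2\cos\alpha-2\cos\delta;\ 2\pi+2\delta)+d\,n(\delta),\qquad|\delta|<\alpha,
\end{equation}
and their mirror images in $y=0$. The ray \eqref{E:ray2} is curled when $\delta>0$, and the sign condition of Lemma \ref{L:bd}(2) reads $y\le0$ on it. With $\chi=(\alpha+\delta)/2$, relation \eqref{E:support} says that
\begin{equation}\label{E:plane2}
\langle p,e^{i\chi}\rangle-t\cos(\chi-\delta)\ \text{ is constant on \eqref{E:ray2} and strictly larger on $B_2$.}
\end{equation}

\begin{lemma}\label{L:overlap}
Along a generic line the following statements hold.
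\begin{enumerate}
\item[(1)] If $E_1$ has a notch, then $z_0\in E_2$. If $E_2$ has a notch, then $z_0\in B_1\cup E_1$.
\item[(2)] The first end of any gap of $E_2$ lies in $B_1\cup E_1$ and satisfies $|y|\le2-2\cos\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Both ends of a notch are later than $2\pi$. Applying \eqref{E:back} at the two ends gives $|x_0|\le t_0-2\pi$. For a notch of $E_2$, Lemma \ref{L:axis} now gives $z_0\in B_1\cup E_1$. For a notch of $E_1$, the vector $z_0-(-a,0;2\pi-2\alpha)$ is a nonnegative combination of $n(\pi)$ and $n(\pi/2)+n(3\pi/2)$. Hence
\[
z_0\in(-a,0;2\pi-2\alpha)+C(\alpha,2\pi-\alpha)\subset E_2 .
\]

(2) Here $\alpha>0$, since otherwise $E_2$ is convex. By Lemma \ref{L:gap}(1), the end $z$ is in $I_2$ or, up to reflection, on a ray \eqref{E:ray2} with $\delta>0$ and $y<0$. In the second case the bound on $|y|$ is clear. In the first case $|y|=2|\cos m-\cos M|$, and both cosines are in $[-1,-\cos\alpha]$.

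The point $(-a,0;2\pi-2\alpha)$ of $I_2$ is the center of $B_1$. It is joined to $z$ by a causal curve that runs in $I_2$, by enlarging the admissible interval, and then possibly along the curled ray. Suppose that $z\notin B_1$, and let $\bar z=(x,y;t)\in\partial B_1$ be the point where this curve leaves $B_1$ for the last time. Note that $t\ge\pi\ge2\alpha$. By Lemma \ref{L:prop} and \eqref{E:patch}, it suffices to show that $x\ge2\sin(t/2)$.

If $\bar z$ is on the curled ray, then $x>0$ and $2\pi<t\le4\pi$, so the inequality holds. If $\bar z\in I_2$, then $\pi\le t\le3\pi$ and
\[
4ax=r_1(t)^2-r_2(t)^2=-16\cos\alpha\cos(t/2)\ge0 .
\]
Using \eqref{E:patch} for $I_2$, we obtain $x\ge-x\ge2\sin(t/2)$.
\end{proof}

\begin{proposition}\label{P:upper}
If $w>1$, then $N(w)\le4$.
\end{proposition}

\begin{proof}
Suppose that there are five or more windows. By Lemma \ref{L:gen} we may assume that $\Ln$ is generic. By \eqref{E:onenotch}, both $E_1$ and $E_2$ have a hole, exactly one of them has a notch, and their five windows are pairwise disjoint. That is,
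\begin{equation}\label{E:disj}
\Ln\cap E_1\cap E_2=\emptyset .
\end{equation}
As $E_2$ has a hole, $\alpha>0$. Let $z=(x,y;t)$ and $z'$ be the first and last ends of the notch.

\medskip\noindent\emph{Case 1: the notch belongs to $E_1$.} By symmetry assume $y>0$, so that $u_y<0$. For some $\delta\in(0,\pi)$ and $d>0$,
\[
x=-2\sin\delta-d\cos\delta,\qquad y=2\cos\alpha+2\cos\delta-d\sin\delta .
\]
We have $x\le0$. This is obvious for $\delta\le\pi/2$. For $\delta>\pi/2$ it follows from the identity $x\sin\delta=y\cos\delta-2-2\cos\alpha\cos\delta$.

By Lemma \ref{L:overlap}(1) and \eqref{E:disj}, the notch contains a whole window of $E_2$. Hence the last point $z_1$ of the first window of $E_2$ precedes $z'$. By Lemma \ref{L:overlap}(2), $z_1$ is in $B_1\cup E_1$, and this set is disjoint from the notch. So $z_1$ precedes $z$. Since $u_y<0$, the same lemma gives
\[
y<2-2\cos\alpha .
\]

Let $c_\pm=(0,2\pm2\cos\alpha;2\pi)$. The point $c_+$ is $\gamma(\pi)$ for $E_1$, so $z-c_+\in\K$. The bound on $y$ shows that $z-c_-$ is in $\K$ too, and both of its spatial coordinates are nonpositive. Therefore $z-c_-\in C(0,3\pi/2)$. But $c_-$ is the point $\gamma(-\pi)$ of $E_2$, so $c_-+C(0,2\pi-\alpha)\subset E_2$ by Lemma \ref{L:rep}. Thus $z\in E_2$, contradicting \eqref{E:disj}.

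\medskip\noindent\emph{Case 2: the notch belongs to $E_2$.} By symmetry assume $u_y>0$. Then $z$ is on a ray \eqref{E:ray2} with $0<\delta<\alpha$, and $z'$ is on the mirror image of such a ray with a parameter $\delta'\in(-\alpha,\alpha)$. Put
\[
V=u-e^{i\delta},\qquad V'=u-e^{-i\delta'},\qquad\chi=\tfrac{\alpha+\delta}2,\qquad\chi'=\tfrac{\alpha+\delta'}2 .
\]
Note that $\delta<\chi<\pi/2$ and $\delta'<\chi'<\pi/2$. Lemma \ref{L:gap}(2) gives
\begin{equation}\label{E:VV}
V_x+V_y\tan\delta>0>V'_x-V'_y\tan\delta' .
\end{equation}

Suppose that $\Ln$ meets $B_2$ after $z'$. The mirror image of \eqref{E:plane2} gives $V'_x-V'_y\tan\chi'>0$. With \eqref{E:VV}, this implies $V'_y<0$, so $0<u_y<1$. Then $u_x\cos\delta>1-u_y\sin\delta>0$. Thus, after $z_0$, the first coordinate increases while $r_2$ decreases. As $z_0=(x_0,0;t_0)$ is outside $B_2$ and $x_0>a$, the line cannot enter $B_2$ after $z_0$, a contradiction.

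So $\Ln$ meets $B_2$ before $z$, and \eqref{E:plane2} gives $V_x+V_y\tan\chi<0$. With \eqref{E:VV}, this implies $V_y<0<V_x$. In other words,
\begin{equation}\label{E:u}
u_x>\cos\delta,\qquad0<u_y<\sin\delta .
\end{equation}
By Lemma \ref{L:overlap}(2) and \eqref{E:disj}, $z\in B_1$. So $z$ is in the hole of $E_1$, and $\Ln$ has a point $z_1\in E_1$ at some time $t_1<t$. By \eqref{E:u}, the vector $(\cos\delta,u_y;1)$ is in $C(-\alpha,\alpha)$. Hence
\[
z^*=z_1+(t-t_1)(\cos\delta,u_y;1)=(x^*,y;t)
\]
is in $E_1$, and $x^*<x$. We have $x>0$, $z\in B_1$, and $z^*\notin B_1$, so $x^*+a<-(x+a)$. Applying \eqref{E:back} to $z^*$ gives
\begin{equation}\label{E:contra}
x+2a<\tau .
\end{equation}

On the other hand, $\tau=2\delta+d$ and $\sin\delta\ge\delta\cos\delta$, so $x=2\sin\delta+d\cos\delta\ge\tau\cos\alpha$. Also $z\in B_1$ gives $\tau<2\pi-2\alpha\le4\cot(\alpha/2)$. Therefore
\[
\tau-x\le\tau(1-\cos\alpha)<4\sin\alpha=2a,
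\]
which contradicts \eqref{E:contra}.
\end{proof}

\subsection{Wind Faster than the Vehicle: Lower Bound}

One more test for unreachable points is needed.

\begin{lemma}\label{L:strip}
Let $\alpha=0$. If $(x,\pm2;2\pi+\tau)\in E$ with $x<0<\tau$, then $x^2+4\le\tau^2$.
\end{lemma}

\begin{proof}
This is clear for the cone $E_2$. For $E_1$ we may assume that $y=2$ and that $x$ is the least possible for the given time $t=2\pi+\tau$. The point $z=(x,2;t)$ is then on $\partial E_1$, and we must show that $z\in\gamma(\pi)+\K$, where $\gamma(\pi)=(0,4;2\pi)$.

Suppose that $z\in I_1$. Then $z$ and $\gamma(t/2)=(\bar x,\bar y;t)$ are equally far from the axis $p=0$, and $\bar x\le x<0$ by \eqref{E:patch}. So $\bar y\le2$ and $x^2+4\le\bar x^2+(4-\bar y)^2\le\tau^2$.

Otherwise $z$ is on a ray $\phi>0$, by Lemma \ref{L:bd}(2). We have $x\ge0$ on the rays with $\phi\le\pi/2$, and $y>2$ on those with $\pi/2<\phi\le\pi$. Hence $\phi>\pi$, and such a ray lies in $\gamma(\pi)+\K$.
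\end{proof}

\begin{proposition}\label{P:lower}
For every $w>1$ there are endpoints with four windows.
\end{proposition}

\begin{proof}
Every line $(p_0+tu,t)$ comes from a choice of endpoints and wind, so it suffices to construct lines with $|u|=w$.

\medskip\noindent\emph{The range $w\ge\sqrt3$.} Let $\eta=\sqrt{w^2-1}\ge\sqrt2$, let $\alpha>0$ be small, and take the line
\begin{equation}\label{E:lineB}
(\tau,\ 2+2\cos\alpha-\eta\tau;\ 2\pi+\tau).
\end{equation}
At $\tau=0$ it passes through $\gamma(\pi)\in E_1$. By the last statement of Lemma \ref{L:ineq}, for $\tau\ge0$ it is in $E_2$ exactly when $y=\pm(2-2\cos\alpha)$, that is, at
\[
\tau_1=\frac{4\cos\alpha}{\eta}\qquad\text{and}\qquad\tau_2=\frac4\eta .
\]
As $\alpha\to0$, both points tend to $(4/\eta,0;2\pi+4/\eta)$. Since $1/\eta<3/4\le\cos(1/\eta)$, both are in $B_1$ for small $\alpha$. They are therefore isolated points of $\Ln\cap E$. The line later leaves $B_1$ at a point with $x>0$ and $2\pi<t\le4\pi$, which is in $I_1$ by \eqref{E:patch}. These four points lie in different windows.

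\medskip\noindent\emph{The range $1<w\le\sqrt3$.} Let $\alpha=0$. For $0<\delta\le\arccos\frac13<1.24$, set
\[
\rho=2(\delta-\sin\delta),\qquad h=6+2\cos\delta,\qquad\eta=2\tan\frac\delta2,\qquad u=\Bigl(-1-\frac{\rho\eta}h,\ -\eta\Bigr).
\]
The speed $|u|$ is continuous in $\delta$ and tends to $1$ as $\delta\to0$. It exceeds $\sqrt3$ at $\delta=\arccos\frac13$, where $\eta=\sqrt2$. Choose $\delta$ with $|u|=w$, and take the line with velocity $u$ through
\[
c=\gamma(\pi+\delta)=(-2\sin\delta,\ 2+2\cos\delta;\ 2\pi+2\delta)\in E_1 .
\]

We first look before $c$. A direct computation gives $L_{0,\pi+\delta}(u,1)=(\rho\eta/h)\sin(\delta/2)>0$, so the line is in $B_1$ just before $c$. It is outside $E_2$ there, because $2+2\cos\delta\ge8/3>2\delta$. The function $x-2\sin(t/2)$ decreases along the line and vanishes at $c$. By \eqref{E:patch}, the point where the line enters $B_1$ is therefore in $I_1$. This point and $c$ lie in different windows.

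After $c$ we have $x<0$ and
\[
\xi:=\tau+x=\frac{\rho\,(y+4)}h,\qquad\tau=2\delta+\frac{2+2\cos\delta-y}\eta .
\]
At $y=0$ the line is in $E_2$, since $\xi>0$. At $y=-4$ it is in $E_1$, by Lemma \ref{L:ineq}. It remains to show that it is outside $E$ at $y=\pm2$. Since $\tau^2-x^2\le2\xi\tau$, Lemma \ref{L:strip} reduces this to $\xi\tau<2$. We use the elementary bounds
\[
\rho\le\tfrac13\delta^3,\qquad h\ge\tfrac{20}3,\qquad\eta\ge\delta,\qquad\delta^2\cos\delta\le\delta^2\bigl(\tfrac\pi2-\delta\bigr)\le\tfrac{\pi^3}{54}<0.6,
\]
together with $\delta^2<1.54$ and $\delta^4<2.37$. They give
\[
\xi\tau\le0.6\,(\delta^4+\delta^2\cos\delta)<1.8\quad\text{at }y=2,\qquad
\xi\tau\le0.2\,\delta^4+0.6\,\delta^2<1.4\quad\text{at }y=-2 .
\]
So the entry point into $B_1$, the point $c$, and the points with $y=0$ and $y=-4$ lie in four different windows.
\end{proof}

\begin{remark}
Four windows are not a degenerate event. The dilation and translation in the proof of Lemma \ref{L:gen} do not change the wind. They turn each example above into one with four windows of positive length, and these persist under small changes of the end positions and of the wind.
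\end{remark}

\subsection{Duration of the Gaps}

\begin{proposition}\label{P:gaps}
Let $w>1$.
\begin{enumerate}
\item[(1)] Every gap lasts at most $8/\sqrt{w^2-1}$. No constant smaller than $8$ is valid for all large $w$.
\item[(2)] At most two gaps open at or after time $4\pi$, and each of them lasts at most $g=4/\sqrt{w^2-1}$.
\item[(3)] For every sufficiently large $T$ there are endpoints with $\T=\{T-g,\ T,\ T+g\}$. Their distance tends to infinity with $T$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the bilinear form $[(p,t),(p',t')]=\langle p,p'\rangle-tt'$, for which $[z,n(\phi)]=\nu_\phi(z)$. Let a gap of duration $s$ have ends $z\in E_j$ and $z'\in E_k$, and put $\Delta=z'-z$. By Lemma \ref{L:bd} we can write $z=b+d\,n$ and $z'=b'+d'n'$, where $b\in I_j$, $b'\in I_k$, $d,d'\ge0$, the vectors $n,n'$ have the form $n(\phi)$, and
\[
d\,[\Delta,n]\ge0\ge d'[\Delta,n'] .
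\]
Here we take $d=0$ if $z\in I_j$, and likewise for $d'$. Since $b'-b=\Delta+d\,n-d'n'$ and $[n,n']\le0$, we have
\begin{align*}
[b'-b,b'-b]&=[\Delta,\Delta]+2d\,[\Delta,n]-2d'[\Delta,n']-2dd'[n,n']\\
&\ge[\Delta,\Delta]=(w^2-1)s^2 .
\end{align*}
Thus $s\sqrt{w^2-1}$ is at most the spatial distance between $b$ and $b'$.

If $j=k$, this distance is at most $8$, the diameter of the widest section of a spindle. If $j\ne k$, it is at most $4$. Indeed, by \eqref{E:base} the spatial part of a point of $I_1$ is $a+2\int_{S_1}e^{i\psi}d\psi$ with $S_1=[m,-\alpha]\cup[\alpha,M]$. That of a point of $I_2$ is $a-2\int_{S_2}e^{i\psi}d\psi$, where $S_2\subset[-\alpha,\alpha]$ is the arc of headings that its path omits. The sets $S_1$ and $S_2$ do not overlap and lie in an interval of length at most $2\pi$. Hence $|\int_{S_1\cup S_2}e^{i\psi}d\psi|\le2$.

This proves the bound in (1). For its optimality, take $\alpha=0$ and the line $(2\tau,4-\eta\tau;2\pi+\tau)$, whose speed satisfies $\sqrt{w^2-1}=\sqrt{\eta^2+3}$. It passes through $\gamma(\pi)\in I_1$ and misses $E_2$. Given $\sigma\in(0,8)$, its point with $\tau=\sigma/\eta$ is in $B_1$ for all large $\eta$. It later leaves $B_1$ through $I_1$, by \eqref{E:patch}. The chord in $B_1$ is a gap that lasts more than $\sigma/\sqrt{w^2-1}$.

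(2) A violation of either claim would survive the perturbation in Lemma \ref{L:gen}, so we may assume that $\Ln$ is generic. Both spindles lie in $t<4\pi$. By \eqref{E:onenotch}, the sets $E_1$ and $E_2$ have altogether at most three components on $\Ln\cap\{t\ge4\pi\}$. Hence at most two gaps open there. If such a gap had both ends in the same set $E_j$, it would be a notch of $E_j$, and by Lemma \ref{L:overlap}(1) it would contain a point of $E$. So $j\ne k$, and the bound $4$ applies.

(3) Take $\alpha=0$, $\eta=\sqrt{w^2-1}$, $T>2\pi+2\pi/\eta$, and the line
\begin{equation}\label{E:lineC}
\bigl(2\pi-t,\ \eta(t-T);\ t\bigr).
\end{equation}
For $t\le2\pi$ it is outside $E$, because $|y|>2\pi$. For $t\ge2\pi$, Lemma \ref{L:ineq} shows that it is in $E_1$ exactly when $y=\pm4$. It is in the cone $E_2$ exactly when $y=0$. The endpoints are at distance at least $\eta T$.
\end{proof}

Propositions \ref{P:weak}--\ref{P:gaps} combine into the following statement.

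\begin{theorem}\label{T:main}
Consider a planar Dubins vehicle with unit airspeed and unit minimum turn radius in a steady uniform wind of speed $w$, with position and heading prescribed at both ends.
\begin{enumerate}
\item[(1)] The largest possible number of arrival windows is
\[
N(w)=\begin{cases}2,&0\le w\le1,\\ 4,&w>1.\end{cases}
\]
\item[(2)] If $w>1$, every gap lasts at most $8/\sqrt{w^2-1}$, and the constant is optimal as $w\to\infty$.
\item[(3)] If $w\le1$, no gap opens at or after time $4\pi$. If $w>1$, at most two do, and each lasts at most $4/\sqrt{w^2-1}$. For every $w>1$, these two bounds are attained together by endpoints arbitrarily far apart.
\end{enumerate}
\end{theorem}

For the formation problem of \cite{CWL}, where collisions are not considered, the theorem shows that the common arrival times of $k$ identical vehicles form at most $3k+1$ intervals in any steady uniform wind. They form at most $k+1$ intervals if $w\le1$.

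\section{Numerical Examples}\label{S:num}

Two of the constructions are evaluated here for illustration. In both, the vehicle starts at the origin.

\medskip\noindent\emph{Case A.} Take \eqref{E:lineB} with $\eta=2$ and $\alpha=\pi/12$. The wind is $W=(-1,2)$, the initial and final headings are $-15^\circ$ and $15^\circ$, and the destination is approximately $(-6.283,16.498)$. The points at $\tau_1$ and $\tau_2$ are within distance $2.52$ of the axis of $B_1$, whose radius there exceeds $3.2$, so this $\alpha$ is small enough. The first window closes at $2\pi\approx6.283$. The second and third are the instants $2\pi+2\cos\alpha\approx8.215$ and $2\pi+2\approx8.283$. The fourth opens at approximately $8.65$.

\medskip\noindent\emph{Case B.} Take \eqref{E:lineC} with $\eta=1$ and $T=20$. The wind is $W=(1,-1)$, both headings are $0$, and the destination is $(2\pi,-20)$. The vehicle can arrive at the times $16$, $20$, and $24$, and at no other time. Each arrival is achieved by a half turn, a straight segment, and another half turn. The same construction with $w=1.01$ has two gaps of about $28.2$ each, more than the duration of four full turns.

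\section{Conclusions}\label{S:con}

The two-window structure of the attainable lengths of a Dubins vehicle extends to a steady uniform wind exactly as long as the wind is not faster than the vehicle. At every greater wind speed, four windows occur and five do not. Two of the three possible gaps can occur at arbitrarily long range, where their largest duration is exactly $4/\sqrt{w^2-1}$. A planner operating in such a wind therefore cannot assume that every time between two feasible times is feasible, even for distant destinations. The results concern planar motion with both headings prescribed; winds that vary in space or time were not considered.

\begin{thebibliography}{99}

\bibitem{Dubins} L.~E. Dubins. On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. \emph{American Journal of Mathematics}, 79(3):497--516, 1957.

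\bibitem{Ding} Y.~Ding, B.~Xin, and J.~Chen. Curvature-constrained path elongation with expected length for Dubins vehicle. \emph{Automatica}, 108:108495, 2019.

\bibitem{CWL} Z.~Chen, K.~Wang, and Y.~Lu. Elongation of curvature-bounded path. arXiv:2109.02125, 2021. Journal version by Z.~Chen, K.~Wang, and H.~Shi, \emph{Automatica}, 151:110936, 2023.

\bibitem{Rao1} A.~K. Rao, K.~P. Singh, and T.~Tripathy. Curvature bounded trajectories of desired lengths for a Dubins vehicle. \emph{Automatica}, 167:111749, 2024.

\bibitem{Rao2} A.~K. Rao and T.~Tripathy. Trajectory elongation strategies with minimum curvature discontinuities for a Dubins vehicle. arXiv:2410.04129, 2024.

\bibitem{McGee} T.~G. McGee and J.~K. Hedrick. Optimal path planning with a kinematic airplane model. \emph{Journal of Guidance, Control, and Dynamics}, 30(2):629--633, 2007.

\bibitem{Techy} L.~Techy and C.~A. Woolsey. Minimum-time path planning for unmanned aerial vehicles in steady uniform winds. \emph{Journal of Guidance, Control, and Dynamics}, 32(6):1736--1746, 2009.

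\bibitem{Bakolas} E.~Bakolas and P.~Tsiotras. Optimal synthesis of the Zermelo--Markov--Dubins problem in a constant drift field. \emph{Journal of Optimization Theory and Applications}, 156(2):469--492, 2013.

\bibitem{Buzikov} M.~E. Buzikov and A.~A. Galyaev. Minimum-time lateral interception of a moving target by a Dubins car. \emph{Automatica}, 135:109968, 2022.

\bibitem{Zheng} Y.~Zheng and Z.~Chen. Time-optimal guidance for intercepting moving targets with impact-angle constraints. arXiv:2101.02881, 2021.

\bibitem{Feurgard} M.~Feurgard, G.~Hattenberger, N.~Durand, and S.~Lacroix. Safe and wind-aware synchronous path planning for a fleet of fixed-wing constant speed aircraft. arXiv:2603.21789, 2026.

\bibitem{PPF} V.~S. Patsko, S.~G. Pyatko, and A.~A. Fedotov. Three-dimensional reachability set for a nonlinear control system. \emph{Journal of Computer and Systems Sciences International}, 42(3):320--328, 2003.

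\bibitem{PF} V.~S. Patsko and A.~A. Fedotov. Analytic description of a reachable set for the Dubins car. \emph{Trudy Instituta Matematiki i Mekhaniki UrO RAN}, 26(1):182--197, 2020.

\bibitem{Ayala} J.~Ayala. On the topology of the spaces of curvature constrained plane curves. \emph{Advances in Geometry}, 17(3):283--292, 2017.

\bibitem{SZ} N.~C. Saldanha and P.~Z\"uhlke. Components of spaces of curves with constrained curvature on flat surfaces. arXiv:1312.1675, 2013.

\end{thebibliography}

\end{document}
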